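# A counting proof of the hardness of a special basis problem in LP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murty proved that it is NP-hard to find a cheapest feasible basic vector of a linear program when one specified variable must be basic. We prove this by counting the positive variables in a basic solution of the linear relaxation of the partition problem. The hard instances are balanced transportation problems with two rows and a single nonzero cost coefficient.

*Keywords.* Feasible basic vector, transportation problem, degeneracy, NP-hardness.

## 1. Introduction

Take a linear program (LP) in standard form,

$$\text{minimize } cx \quad\text{subject to}\quad Ax=b,\quad x\ge 0, \tag{1}$$

with integer data and $m$ linearly independent equations. A *basic vector* is a choice of $m$ variables whose columns form a basis of $\mathbb R^m$. Its *basic solution* is the unique solution of $Ax=b$ in which all other variables vanish. The basic vector is *feasible* if this solution is nonnegative, and its *cost* is the value of $cx$ there. A basic variable may have the value zero, in which case the basic vector is *degenerate*.

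**Problem 1.1.** Given (1) and one of its variables, find a feasible basic vector that includes this variable and, subject to that, has least cost.

The decision version asks whether some feasible basic vector including the variable has cost at most a given bound.

Murty first treated the problem with a whole set of specified variables [6]. In [8] he showed that Problem 1.1 is already NP-hard, and that its decision version is NP-complete. His proof encodes an approximate partition problem in a transportation array with an auxiliary row and column, similar to one of Partovi [9], and then examines the basic solutions case by case.

Two later results, stated for vertices rather than bases, also imply the hardness of Problem 1.1. Fukuda, Liebling and Margot [4] proved that finding a cheapest vertex of a polyhedron is strongly NP-hard. In standard form this becomes Problem 1.1 on appending an equation $x_0=1$ and specifying $x_0$. The work then lies in their theorem, and the hard instances are unbounded, so they are not transportation problems.

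The shortest earlier route that we know comes from Angulo, Ahmed, Dey and Kaibel [1, Proposition 10]. They observe that the vertices of $\{x\in[0,1]^n: 2ax\le 2b+1\}$ off the hyperplane $2ax=2b+1$ are exactly the 0–1 solutions of the knapsack inequality $ax\le b$. To reach Problem 1.1 this way, one perturbs the knapsack inequality as shown, verifies the description of the vertices, and checks by parity that the slack of the inequality is basic exactly when it is positive.

The proof below needs no auxiliary row or column, perturbation, description of vertices, or case analysis. The idea is to *take the specified variable itself as the objective*. A basic vector that includes it and has cost zero is then degenerate, and in the linear relaxation of the partition problem a degenerate feasible basic vector is a partition.

The link between degeneracy in transportation problems and equal partial sums is classical, and Chandrasekaran, Kabadi and Murty [2] showed that testing an LP for degeneracy is NP-complete. Counting one cell per column is not new either: it occurs in [8], credited there to [9], and is familiar from hardness proofs for fixed charge transportation. What we add is the choice of objective that makes this count sufficient.

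Sections 2 and 3 contain the whole proof. As in [8], the data are in binary, the hardness is in the ordinary rather than the strong sense, and the instances are transportation problems with one nonzero cost. They now have two rows instead of three. Section 4, which the proof does not use, gives a short derivation of the exact equivalence that Murty states for his own array.

## 2. The partition problem

Let $d_1,\dots,d_n$ be positive integers with even sum $w$. For $S\subseteq\{1,\dots,n\}$ write $d(S)=\sum_{j\in S}d_j$.

**Problem 2.1.** Decide whether there is a set $S$ with $d(S)=w/2$.

This problem is NP-complete [5]. We call such a set a *solution*. The complement of a solution is again a solution.

## 3. The two-row transportation model

Allow each $d_j$ to be divided into two parts $x_j$ and $y_j$, one for each side of the partition:

$$
\begin{aligned}
\text{minimize}\quad & x_1,\\
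\text{subject to}\quad & x_j+y_j=d_j \qquad (j=1,\dots,n),\\
& x_1+\dots+x_n=w/2,\\
& x,y\ge 0.
\end{aligned}
\tag{2}
$$

This is the balanced $2\times n$ transportation problem with supplies $w/2,\,w/2$ and demands $d_1,\dots,d_n$, with the redundant second supply equation left out. In terms of the unit vectors of $\mathbb R^{n+1}$, the column of $y_j$ is $e_j$ and the column of $x_j$ is $e_j+e_{n+1}$. So (2) has the form (1) with $m=n+1$.

**Problem 3.1.** Solve Problem 1.1 for (2), with $x_1$ as the specified variable.

**Theorem 3.2.** *Problem 2.1 has a solution iff (2) has a feasible basic vector of cost $0$ that includes $x_1$.*

**Proof.** Take such a basic vector. One of its $n+1$ variables, namely $x_1$, is zero, so its basic solution has at most $n$ positive entries. Each of the $n$ pairs $(x_j,y_j)$ has a positive entry because $d_j>0$, so each has exactly one. Thus every $x_j$ is $0$ or $d_j$, and the last equation of (2) says that $\{j:x_j>0\}$ is a solution.

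Conversely, let $S$ be a solution, complemented if necessary so that $1\notin S$. Set $x_j=d_j$ for $j\in S$, set $y_j=d_j$ for $j\notin S$, and set all other variables to zero. This point is feasible and has cost $0$. Its $n$ positive variables together with $x_1$ form a basic vector, since their columns span $\mathbb R^{n+1}$: those of $x_1$ and $y_1$ differ by $e_{n+1}$, and the column taken from the $j$th pair then yields $e_j$. □

The model (2) is written down in polynomial time and its objective is nonnegative. By Theorem 3.2, Problem 3.1 is therefore NP-hard, and so is its decision version with bound $0$. The decision version of Problem 1.1 is in NP, because the independence, feasibility and cost of a proposed basic vector can be checked in polynomial time by Gaussian elimination [3]. This gives Murty's result.

**Corollary 3.3.** *Problem 1.1 is NP-hard and its decision version is NP-complete. Both statements remain true for balanced transportation problems with two rows in which the specified cell has cost $1$ and every other cell has cost $0$.*

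Two rows is the least possible, since a transportation problem with one row has only one basic vector. Also, Problem 3.1 always has a candidate: if $k$ is the first index with $d_1+\dots+d_k\ge w/2$, then $(x_1,\dots,x_k,y_k,\dots,y_n)$ is a feasible basic vector. So the hardness persists when a feasible basic vector including the specified variable is supplied with the input.

## 4. The three-row transportation model

The array in [8] has three rows with supplies $w/2+1,\ w/2+1,\ 1$, and $n+1$ columns with demands $d_1,\dots,d_n,3$. Cell $(1,n+1)$ has cost $-\alpha$, where $\alpha$ is a positive integer, and all other cells have cost $0$.

Regard cell $(i,j)$ as an edge joining row $i$ to column $j$. We use the standard fact that a set of cells in a balanced transportation problem is basic iff it is a spanning tree on the rows and columns [7]. The next statement is [8, Theorem 3.2]. A bound on supplies replaces the subcases and the table in its original proof.

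**Theorem 4.1.** *There is a set $S$ with $|d(S)-w/2|\le2$ iff this array has a feasible basic set of negative cost that includes $(2,n+1)$.*

**Proof.** Take such a basic set. Since its cost is negative, it also includes $(1,n+1)$. It has no cycle, so for no $j\le n$ does it include both $(1,j)$ and $(2,j)$. Let $S$ consist of those $j\le n$ for which $(1,j)$ is basic. The columns in $S$ are supplied only by rows 1 and 3, and the other columns $j\le n$ only by rows 2 and 3. Hence $d(S)$ and $w-d(S)$ are both at most $w/2+2$, as required.

Conversely, after complementing $S$ if necessary, write $d(S)=w/2-k$ with $k\in\{0,1,2\}$. The set $T=\{1,\dots,n\}\setminus S$ is nonempty, so choose $p\in T$. Select the following cells, with the values shown, and give all other cells the value zero:

$$
\begin{gathered}
x_{1j}=d_j\ \ (j\in S),\qquad x_{2j}=d_j\ \ (j\in T\setminus\{p\}),\qquad x_{2p}=d_p-1,\\
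x_{3p}=1,\qquad x_{1,n+1}=1+k,\qquad x_{2,n+1}=2-k.
\end{gathered}
$$

The selected cells form a spanning tree: column $n+1$ joins rows 1 and 2, every other column is attached to exactly one of these two rows, and row 3 is attached to column $p$. The values are nonnegative and meet all supplies and demands. The cost is $-\alpha(1+k)<0$. □

The tree in the second half is essentially the one used in [8]. If every $d_j$ in an instance of Problem 2.1 is multiplied by 3, then $d(S)-w/2$ is always a multiple of 3, and the condition of Theorem 4.1 becomes $d(S)=w/2$. So for these three-row arrays it is NP-complete to decide whether some feasible basic set including $(2,n+1)$ has negative cost.
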